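# Improving on marginal augmentation via antithetic coupling

Claude

*Autonomous unpublished manuscript*

## Summary

The geometric rate $\lambda_M$ of a marginal augmentation algorithm never exceeds the rate $\lambda$ of the standard data augmentation algorithm. For a group of transformations, the Haar working prior is known to be best. We show that one can go further, with the stationary distribution intact, by coupling draws that are usually made independently. Suppose $0<\lambda_M\leqslant\lambda<1$.

In a single chain, a model-free change to the draw of the working parameter strictly lowers every asymptotic variance that marginal augmentation itself lowers. For parallel chains whose working parameters are coupled, we find the exact infimum of the asymptotic variance and, under a compactness condition, that of the rate of reversible schemes.

If the marginal algorithm has a compact operator, coupling both steps of sufficiently many exchangeable chains brings the rate below any number exceeding $\{1-(1-\lambda_M)^{1/2}\}/\{1+(1-\lambda_M)^{1/2}\}$. The half-life then falls from order $(1-\lambda_M)^{-1}$ to order $(1-\lambda_M)^{-1/2}$, which is optimal for such couplings. The number of chains needed depends on the model and is not bounded here.

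*Some key words:* Antithetic variable; Data augmentation; Haar measure; Markov chain Monte Carlo; Over-relaxation; Rate of convergence; Working parameter.

## 1. Introduction and overview

A data augmentation algorithm alternates between imputing missing data and drawing the parameter. Marginal augmentation accelerates it by transforming the missing data with a random working parameter, which is then integrated out. The basic guarantee is Theorem 1 of Meng & van Dyk (1999): for one-to-one transformations free of the parameter and any proper independent working prior, the resulting geometric rate satisfies $\lambda_M\leqslant\lambda$.

This comparison has been refined several times. For a group of transformations, Liu & Wu (1999) showed that the Haar working prior is at least as good as proper working priors and reparameterisations based on that group. Hobert & Marchev (2008) extended the comparison of priors to asymptotic variances, and studied algorithms with a general middle step. The bound $\lambda$ holds for all such sandwich algorithms (Yu & Meng, 2011; Hobert & Román, 2011). Khare & Hobert (2011) compared whole spectra in the trace-class case, and Roy, Khare & Hobert (2024) give a review. Throughout this work the Haar algorithm is the benchmark for a given group.

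Marginal augmentation draws the working parameter twice in each iteration, independently given the transformed data. Validity does not require this independence. We study two ways of giving it up, both of which apply to any proper working prior and to the Haar algorithm.

The first, working-parameter coupling, alters only the second draw of the working parameter. Theorem 1 gives a single-chain version that improves on marginal augmentation. Theorems 2 and 3 determine the limits of the approach. If $P$ and $P_M$ are the standard and marginal transition operators and $\lambda<1$, the best asymptotic variance is that associated with $P-2(P-P_M)$. In this sense marginal augmentation collects exactly half of the available gain.

The second, full coupling, alters both steps of the marginal algorithm. When $P_M$ is compact and $0<\lambda_M<1$, Theorem 4 replaces $\lambda_M$, up to an arbitrarily small error, by

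$$
c=\frac{1-(1-\lambda_M)^{1/2}}{1+(1-\lambda_M)^{1/2}}. \tag{1·1}
$$

For example, $0{\cdot}6$ becomes $0{\cdot}23$ and $0{\cdot}99$ becomes $0{\cdot}82$. Expression (1·1) is Young's (1954) rate for successive over-relaxation, which is available in sampling when the target is normal (Adler, 1981; Barone & Frigessi, 1990). As far as we know, it has not previously been obtained by an exact sampler for general compact data augmentation operators.

The coupled algorithms are not themselves data augmentation algorithms, so there is no conflict with the optimality of the Haar prior. Theorems 3 and 4 use many interacting chains. They reduce the iterations needed to halve the $L^2$ distance to equilibrium, and the variance per draw, but we do not claim that they reduce the cost of producing one posterior draw. Related ideas and limitations are discussed in § 5.

## 2. Coupling the working parameter in one chain

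### 2·1. *Theoretical background*

All distributions are conditional on the observed data, the posterior is proper, and all variables take values in standard Borel spaces. We write $L_0^2(X)$ for the Hilbert space of functions of $X$ with mean zero and finite variance.

Let $\theta$ be the parameter and $Z$ the original missing data. Under a proper working prior, the transformed missing data are $Y=\mathscr D_\alpha(Z)$, with $\alpha$ independent of $(\theta,Z)$. The middle step of the Haar algorithm is the projection on to the invariant functions of $Z$ (Khare & Hobert, 2011, Lemma 2). In that case we let $Y$ be a statistic generating the invariant $\sigma$-field up to null sets. The only property we need is that $\theta$ and $Y$ are independent given $Z$.

We may write $Z=z(Y,\xi)$, where $\xi$ is uniform on $[0,1)$ and independent of $Y$, and where $(Y,\xi)$ is independent of $\theta$ given $Z$. For a scalar working parameter with continuous posterior distribution function $\Psi(.\mid Y)$, take $\xi=\Psi(\alpha\mid Y)$. In general, represent the law of $Z$ given $Y$ as a function of a uniform variable, and draw that variable conditionally on $(Y,Z)$. Now consider the following iteration.

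*Step* 1. Draw $(Y,\xi)$ given $\theta$.

*Step* 2. Replace $\xi$ by $\xi'$, leaving $Y$ unchanged.

*Step* 3. Draw the new $\theta$ from $p\{\theta\mid Z=z(Y,\xi')\}$.

The choice $\xi'=\xi$ gives the standard algorithm, and an independent uniform $\xi'$ gives marginal augmentation.

Define $A:L_0^2(\theta)\to L_0^2(Y,\xi)$ by $Ah=E\{h(\theta)\mid Y,\xi\}$. Let $\Pi$ be conditional expectation given $Y$, and put $B=(I-\Pi)A$. The two transition operators and their difference are

$$
P=A^*A,\qquad P_M=A^*\Pi A,\qquad \Delta=P-P_M=B^*B. \tag{2·1}
$$

Their geometric rates are $\lambda=\|P\|$ and $\lambda_M=\|P_M\|$ (Liu, Wong & Kong, 1994). Meng & van Dyk's theorem follows from $\Delta\geqslant0$.

For a self-adjoint contraction $X$ on $L_0^2(\theta)$, set $v(h;X)=2q(h;X)-\|h\|^2$, where

$$
q(h;X)=\lim_{r\uparrow1}\langle h,(I-rX)^{-1}h\rangle
=\sup_g\{2\langle h,g\rangle-\langle g,(I-X)g\rangle\}. \tag{2·2}
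$$

The two expressions agree by the spectral theorem, and may be infinite. When $X$ is the operator of a reversible chain, $v(h;X)$ is the asymptotic variance of the ergodic average of $h$ (Kipnis & Varadhan, 1986).

### 2·2. *A model-free improvement*

The reflection $\xi'=1-\xi$ helps for monotone functions of $\xi$, but leaves functions symmetric about $\frac12$ unchanged. To improve on an independent draw in every model, we need a move that is negatively correlated for all functions.

**Theorem 1.** *Fix $0<\epsilon\leqslant1$. In Step 2, with probability $\epsilon$ put*

$$
\xi'=\xi+b\pmod 1,\qquad b\sim\mathrm{Be}(2,2), \tag{2·3}
$$

*and otherwise draw an independent uniform $\xi'$. The chain is reversible with respect to the posterior, and its operator $T$ has the following properties.*

(a) *For every $h\in L_0^2(\theta)$, $v(h;T)\leqslant v(h;P_M)\leqslant v(h;P)$. If $\lambda_M<1$, the first inequality is strict if and only if the second is.*

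(b) *The geometric rate satisfies $\|T\|\leqslant\max(\lambda_M,3\epsilon\lambda/\pi^2)$.*

(c) *Suppose $3\epsilon\lambda/\pi^2<\lambda_M$, and $\lambda_M$ is an isolated eigenvalue of $P_M$ of finite multiplicity. Then $\|T\|<\lambda_M$ if and only if no $h\neq0$ satisfies $Ph=P_Mh=\lambda_Mh$.*

*Proof.* The Fourier coefficient of the density $6x(1-x)$ at frequency $k\neq0$ is $-3/(\pi^2k^2)$. Step 2 therefore has the self-adjoint operator $\Pi-\epsilon K$. Here $K$ multiplies the $k$th Fourier coefficient in $\xi$ by $3/(\pi^2k^2)$ and annihilates the zeroth. Consequently

$$
T=P_M-\epsilon B^*KB,\qquad 0\leqslant B^*KB\leqslant 3P/\pi^2,
$$

and $\langle Bg,KBg\rangle=0$ only if $Bg=0$. This gives reversibility and (b), and with (2·2) it gives the weak inequalities in (a).

Suppose $\lambda_M<1$, and let $g_0=(I-P_M)^{-1}h$. If $Bg_0=0$, then $(I-X)g_0=h$ for each of $X=T,P_M,P$, so the three variances agree. If $Bg_0\neq0$, taking $g=g_0$ in (2·2) gives $q(h;P)\geqslant q(h;P_M)+\|Bg_0\|^2$. Moreover, with $g=(I-T)^{-1}h$,

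$$
q(h;T)=q(h;P_M)-\langle g-g_0,(I-P_M)(g-g_0)\rangle-\epsilon\langle Bg,KBg\rangle .
$$

The two subtracted terms cannot both vanish, which proves (a).

In (c), a common eigenfunction has $\Delta h=0$. Hence $Bh=0$ and $Th=\lambda_Mh$.

Conversely, suppose $\|T\|=\lambda_M$. The spectrum of $T$ is bounded below by $-3\epsilon\lambda/\pi^2>-\lambda_M$, so there are unit vectors $h_j$ with $\langle h_j,Th_j\rangle\to\lambda_M$. Then $\langle h_j,P_Mh_j\rangle\to\lambda_M$ and $\langle Bh_j,KBh_j\rangle\to0$. By the assumption on $\lambda_M$, a subsequence converges in norm to a corresponding unit eigenfunction $h$ of $P_M$. It satisfies $Bh=0$, and thus $Ph=\lambda_Mh$. □

In particular, under the assumptions of (c), the rate improves strictly whenever $\lambda_M$ is not also an eigenvalue of the standard algorithm. Since $3/\pi^2<0{\cdot}31$, one can take $\epsilon=1$ whenever $\lambda_M\geqslant0{\cdot}31$. Once the move (2·3) is supplied, the weak ordering in (a) is an instance of the comparison principle in Hobert & Marchev (2008, Theorem 3).

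### 2·3. *The t example*

Consider $n$ observations from the location-scale $t_\nu$ model with $p(\mu,\log\sigma^2)\propto1$. The missing data are the usual weights $Z=(q_1,\ldots,q_n)$, and the working parameter rescales them.

The posterior density of $Z$ is its prior density times a function homogeneous of degree zero. Thus $S=\nu\sum q_i$ is $\chi^2_{n\nu}$ and independent of $Y=Z/\sum q_i$. The Haar algorithm, given by (3·10)–(3·12) of Meng & van Dyk (1999) with $\gamma=0$, replaces $S$ by a fresh $\chi^2_{n\nu}$ variable. The move (2·3) uses $\Psi^{-1}[\{\Psi(S)+b\}\bmod1]$ instead, where $\Psi$ is the $\chi^2_{n\nu}$ distribution function. Nothing else changes.

Suppose $h=\log\sigma^2-E(\log\sigma^2)$ has finite variance. Given $Z$, $\sigma^2$ is $S$ times a function of $Y$, divided by an independent $\chi^2_{n-1}$ variable. Hence $Bh=\log S-E(\log S)$. By (2·1), the Haar algorithm lowers the lag-1 autocovariance of $\log\sigma^2$ by exactly $\operatorname{var}(\log\chi^2_{n\nu})$. A coupled draw $S'$ multiplies this reduction by $1-\operatorname{corr}(\log S,\log S')$, which is at most two. We next show that this factor of two is a general limit.

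## 3. Coupling the working parameters of several chains

### 3·1. *Limits on the gain*

A *working-parameter coupling* runs $N\geqslant1$ chains, possibly together with a memory variable $U$. Steps 1 and 3 are performed independently in each chain. Step 2 updates $(\xi_1,\ldots,\xi_N,U)$ by any Markov kernel, which may depend on $Y_1,\ldots,Y_N$, that preserves the product of the uniform distributions and a fixed probability law for $U$.

In stationarity, the $\theta_i$ are therefore independent posterior draws at each iteration. Reversibility is not required. When $Y$ labels the orbits of a group, the class includes both Schemes [1] and [2] of Meng & van Dyk (1999) under every proper prior on the group, with $U=\alpha$ in Scheme [2].

For a function $h$ of one chain, write $\bar h=N^{-1/2}\sum_i h_i$, where $h_i$ is its value in chain $i$. If $T$ is the transition operator, the asymptotic variance per draw is

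$$
v(h)=\lim_{r\uparrow1}2\langle\bar h,(I-rT)^{-1}\bar h\rangle-\|h\|^2 .
$$

This Abel sum of autocovariances equals the usual limiting variance whenever the latter exists. If the Abel limit does not exist, our bounds apply to its upper and lower limits.

When discussing rates, we assume that there is no memory and that the chains are treated symmetrically. We then restrict $T$ to symmetric functions with mean zero. Its spectral radius is the *geometric rate*, and the least $t$ with $\|T^t\|\leqslant\frac12$ is the *half-life*. These govern convergence of the joint law, and hence of each chain, from any exchangeable start with a square-integrable density relative to the stationary law.

Define

$$
P_*=2P_M-P,\qquad
\lambda_*=\inf\{\|X\|:X=X^*,\ P_*\leqslant X\leqslant P\}. \tag{3·1}
$$

Then $-P\leqslant P_*\leqslant P$ and $\max(0,2\lambda_M-\lambda)\leqslant\lambda_*\leqslant\lambda_M$.

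**Theorem 2.** *Every working-parameter coupling satisfies*

$$
v(h;P_*)\leqslant v(h)\leqslant v(h;P)\qquad\{h\in L_0^2(\theta)\}. \tag{3·2}
$$

*If it is symmetric and has no memory, then $\lambda_*\leqslant\|T\|\leqslant\lambda$, and its half-life is at least $\{4(1-\lambda_M)\}^{-1}$. If it is also reversible, its geometric rate lies in $[\lambda_*,\lambda]$.*

*Proof.* Write $T=\mathbf A^*R\mathbf A$. Here $\mathbf A$ is conditional expectation given $U$ and all the $(Y_i,\xi_i)$, and $R$ is the operator of Step 2. The operator $\mathbf P=\mathbf A^*\mathbf A$ satisfies $\mathbf P\bar h=\overline{Ph}$. Since $R$ is a contraction fixing all functions of the $Y_i$, its adjoint fixes them too.

Fix $0<r<1$, and put $u=(I-rT)^{-1}\bar h$ and $F=\mathbf Au$. Then

$$
q_r:=\langle\bar h,u\rangle=\langle(I-r\mathbf P)u,u\rangle+r\langle(I-R)F,F\rangle, \tag{3·3}
$$

and both terms are nonnegative. The Cauchy–Schwarz inequality gives $q_r^2\leqslant\langle h,(I-rP)^{-1}h\rangle q_r$, which yields the upper bound in (3·2).

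For the lower bound, let $g\in L_0^2(\theta)$. Since $\mathbf A\bar g-\overline{Bg}$ is a function of the $Y_i$,

$$
\langle h,g\rangle=\langle(I-r\mathbf P)u,\bar g\rangle+r\langle(I-R)F,\overline{Bg}\rangle .
$$

Any contraction satisfies $\|(I-R)F\|^2\leqslant2\langle(I-R)F,F\rangle$. Using this, (3·3) and the Cauchy–Schwarz inequality, we obtain

$$
\langle h,g\rangle^2\leqslant q_r\{\langle g,(I-rP)g\rangle+2r\|Bg\|^2\}
=q_r\langle g,(I-rP_*)g\rangle .
$$

Take $g=(I-rP_*)^{-1}h$. As $I-rP_*\leqslant2(I-rP_M)$, it follows that

$$
q_r\geqslant\langle h,(I-rP_*)^{-1}h\rangle\geqslant\tfrac12\langle h,(I-rP_M)^{-1}h\rangle. \tag{3·4}
$$

This completes the proof of (3·2).

Now assume symmetry and no memory. By (3·4), $\sum_{t\geqslant0}\|T^t\|\geqslant\{2(1-\lambda_M)\}^{-1}$. This sum is at most twice the half-life, which gives the stated bound.

Next,

$$
\langle\bar h,T\bar h\rangle=\langle h,P_Mh\rangle+\langle\overline{Bh},R\overline{Bh}\rangle,
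$$

and the last term is at most $\langle h,\Delta h\rangle$ in absolute value. The self-adjoint operator $X$ with this quadratic form therefore lies between $P_*$ and $P$, so $\|T\|\geqslant\|X\|\geqslant\lambda_*$.

Finally, $\mathbf A$ acts as $A^{\otimes k}$ on the component of order $k$ in the Hoeffding decomposition. Its norm on mean-zero functions is thus $\lambda^{1/2}$, and $\|T\|\leqslant\lambda$. □

A common eigenfunction as in Theorem 1(c) forces $\lambda_*=\lambda_M$. Under the assumptions of that result, the simple move (2·3) therefore improves the rate whenever any reversible working-parameter coupling can.

### 3·2. *A dyadic antithetic update*

To reach $P_*$ in every model, Step 2 should change the sign of every function with conditional mean zero given $Y$. No Markov kernel for a single uniform variable can do so, since the operator $2\Pi-I$ does not preserve positivity. Sums over many chains are nearly normal, however, and normal variables can be reflected. We make such an update exact by means of the binomial quantile construction of Komlós, Major & Tusnády (1975).

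Choose nested finite partitions of the range of $Y$, indexed by $d$, whose cells have positive probability and which together generate its $\sigma$-field up to null sets. At stage $d$, a *node* $w$ is the product of a cell and a dyadic subinterval of $[0,1)$ of length at least $2^{1-d}$. Products with dyadic intervals of length $2^{-d}$ are *leaves*.

Let $p_w$ be the probability of $w$. Let $\phi_w$ equal $p_w^{-1/2}$ on its left half, $-p_w^{-1/2}$ on its right half, and zero elsewhere. These functions are bounded and orthonormal. The projections $Q_d$ on to their spans increase strongly to $I-\Pi$.

Take a self-adjoint $C=Q_dCQ_d$ with $\|C\|<1$, and identify it with its matrix in the basis $\{\phi_w\}$. With $\Phi$ the standard normal distribution function, the *dyadic update* is as follows.

*Step* 2a. Count the number $N_w$ of pairs $(Y_i,\xi_i)$ in each node and the number $L_w$ in its left half. Draw $\Phi(G_w)$ uniformly between the values of the $\mathrm{Bi}(N_w,\frac12)$ distribution function at $L_w-1$ and $L_w$, independently for each node.

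*Step* 2b. Put $G'=CG+(I-C^2)^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector.

*Step* 2c. Working downwards from the unchanged cell totals, let $L'_w$ be the $\Phi(G'_w)$-quantile of $\mathrm{Bi}(N'_w,\frac12)$. Allocate the chains in each cell at random to its leaves according to the new counts, and draw each $\xi_i'$ uniformly within its leaf.

Write $\mathbf Y=(Y_1,\ldots,Y_N)$. Under the product law, the left counts at each depth are conditionally independent binomials given $\mathbf Y$ and the preceding depths. Hence $G$ is exactly standard normal and independent of $\mathbf Y$. Step 2c draws from the conditional law of the $\xi_i$ given $\mathbf Y$ and $G=G'$.

The operator of the update is therefore

$$
R_N=J^*O_CJ, \tag{3·5}
$$

where $J$ is conditional expectation given $(\mathbf Y,G)$ and $O_C$ is the operator of Step 2b. The update is thus reversible for every $N$. By the Hermite expansion of $O_C$, $R_N$ fixes functions of $\mathbf Y$ and has norm at most $\|C\|$ on their orthogonal complement.

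To compare different values of $N$, we use the standard representation of symmetric statistics; see Dynkin & Mandelbaum (1983). For independent copies $X_i$ of a variable $X$, map a symmetric $f\in L_0^2(X)^{\otimes k}$ to

$$
\binom Nk^{-1/2}\sum_{i_1<\cdots<i_k}f(X_{i_1},\ldots,X_{i_k}).
$$

By the Hoeffding decomposition, these maps identify the square-integrable symmetric statistics isometrically with levels $0,\ldots,N$ of the Fock space $\bigoplus_{k\geqslant0}\mathrm{Sym}^kL_0^2(X)$. Let $\Lambda_k$ project on to levels at most $k$.

For a contraction $M$, write $\Gamma(M)=\bigoplus_kM^{\otimes k}$. This operation respects products and adjoints, and $\Gamma(M)$ has norm $\|M\|$ on the positive levels. Applying a Markov operator $M$ independently in each chain corresponds to $\Gamma(M)$. We extend $R_N$ to levels above $N$ by setting it equal to $\Gamma(\Pi)$ there.

**Lemma 1.** *For fixed $d$, $C$ and $k$, $\|\{R_N-\Gamma(\Pi+C)\}\Lambda_k\|\to0$ as $N\to\infty$.*

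*Proof.* We establish weak, strong and norm convergence in turn.

For bounded $f\in L_0^2(Y,\xi)$, let

$$
e_N(f)=\prod_{i=1}^N\{1+N^{-1/2}f(Y_i,\xi_i)\}.
$$

Its level-$k$ component is $\{\binom NkN^{-k}\}^{1/2}f^{\otimes k}$. It therefore converges in the Fock space to $e(f)=\bigoplus_kf^{\otimes k}/(k!)^{1/2}$. The vectors $e(f)$ span a dense subspace and all the operators are contractions. Weak convergence will thus follow if, for bounded $f$ and $g$,

$$
\langle e_N(f),R_Ne_N(g)\rangle\to\exp\langle f,(\Pi+C)g\rangle. \tag{3·6}
$$

We have $N_w/N\to p_w$ and $\bar\phi_w=(2L_w-N_w)/(Np_w)^{1/2}$. Uniform convergence of standardised binomial distribution functions to $\Phi$ then gives $G-\bar\phi\to0$ in probability.

Rotate $G$ and $\phi$ together so that $C$ is diagonal, with entries $c_j$. Let $H_\beta$ be the orthonormal multivariate Hermite polynomials. By (3·5), the left side of (3·6) equals

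$$
\sum_\beta\Big(\prod_jc_j^{\beta_j}\Big)E\{m_\beta(f)m_\beta(g)\},\qquad
m_\beta(f)=E\{e_N(f)H_\beta(G)\mid\mathbf Y\}. \tag{3·7}
$$

By Bessel's inequality, the terms with $|\beta|\geqslant m$ contribute at most $\|C\|^m\|e(f)\|\,\|e(g)\|$, uniformly in $N$. We may therefore take limits term by term.

Put $\hat f_j=\langle f,\phi_j\rangle$. For large $N$, $e_N(f)/e_N(\Pi f)$ is a probability density for the $\xi_i$ given $\mathbf Y$. Since $\Pi\phi_j=0$, the moment generating function of $\bar\phi$ under this density is

$$
\prod_{i=1}^N\Big[1+N^{-1}E\{f\,\tau^{\mathrm T}\phi+\tfrac12(\tau^{\mathrm T}\phi)^2\mid Y_i\}+O(N^{-3/2})\Big].
$$

By the strong law, almost surely this converges for every $\tau$ to $\exp(\tau^{\mathrm T}\hat f+\frac12|\tau|^2)$. The corresponding expectation of $H_\beta(\bar\phi)$ hence tends to $\hat f^\beta/(\beta!)^{1/2}$.

The variables $e_N(f)$, $e_N(\Pi f)$ and $\bar\phi$ are bounded in every $L^p$ with $p<\infty$, by Hoeffding's inequality, and $G$ is normal. We can therefore replace $H_\beta(\bar\phi)$ by $H_\beta(G)$, and conclude that

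$$
m_\beta(f)-e_N(\Pi f)\hat f^\beta/(\beta!)^{1/2}\to0\quad\text{in }L^2 .
$$

Also $E\{e_N(\Pi f)e_N(\Pi g)\}\to\exp\langle f,\Pi g\rangle$. The limit of (3·7) is consequently $\exp(\langle f,\Pi g\rangle+\sum_jc_j\hat f_j\hat g_j)$, which proves (3·6).

For strong convergence, let $\tilde R_N$ be the update based on $C^2$. Since $O_C^2=O_{C^2}$, every vector $F$ satisfies

$$
\|R_NF\|^2\leqslant\langle F,\tilde R_NF\rangle\to\langle F,\Gamma(\Pi+C^2)F\rangle=\|\Gamma(\Pi+C)F\|^2 .
$$

Together with weak convergence, this gives $R_NF\to\Gamma(\Pi+C)F$ in norm.

It remains to obtain uniformity on levels at most $k$. We can write $Y$ as a function of its cell and an independent variable $\eta$, by letting $\eta$ contain one conditional draw from every cell. It suffices to prove the lemma with $Y$ enlarged to this pair, since the original operators on the levels concerned are restrictions of the enlarged ones. Both operators begin and end by averaging over positions within leaves, so we may also replace $\xi$ by its leaf.

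Let $\mathscr H$ be the finite-dimensional space of functions of the leaf, and $\mathscr H_0$ its mean-zero part. If $1,\chi_1,\chi_2,\ldots$ is an orthonormal basis of $L^2(\eta)$, the space for one chain is

$$
\mathscr H_0\oplus\mathscr H\chi_1\oplus\mathscr H\chi_2\oplus\cdots .
$$

Split the Fock space orthogonally according to the numbers $m_j$ of tensor factors lying in $\mathscr H\chi_j$. Each resulting subspace is invariant under $\Gamma(\Pi+C)$. It is also invariant under $R_N$, which neither reads nor changes the $\eta_i$.

The part of such a subspace in levels at most $k$ is finite-dimensional, and is zero unless $\sum m_j\leqslant k$. Permuting the $\chi_j$ commutes with both operators, so only finitely many of these subspaces are inequivalent. The norm in the lemma is therefore a maximum over finitely many fixed finite-dimensional spaces, where strong convergence implies norm convergence. □

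### 3·3. *Attaining the limits*

The operator $\Pi+C$ need not be a Markov operator. Lemma 1 says that symmetric statistics nevertheless behave, for large $N$, as though it had been applied to every chain.

**Theorem 3.** *Suppose $\lambda<1$.*

(a) *There are integers $N_d$ such that the dyadic updates with $N_d$ chains and $C=-(1-1/d)Q_d$ satisfy $v(h)\to v(h;P_*)$ as $d\to\infty$, for every $h\in L_0^2(\theta)$.*

(b) *If $\Delta$ is compact, in particular if $P$ is compact, the infimum of the geometric rate over reversible symmetric working-parameter couplings without memory is exactly $\lambda_*$.*

*Proof.* For fixed $d$ and $C_d$, the transition operator is the restriction of $\Gamma(A)^*R_N\Gamma(A)$ to levels $1,\ldots,N$. On levels above $k$, $\Gamma(A)$ has norm at most $\lambda^{(k+1)/2}$. Lemma 1 therefore implies

$$
\|\Gamma(A)^*R_N\Gamma(A)-\Gamma(X_d)\|\to0,\qquad X_d=P_M+B^*C_dB .
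$$

Choose $N_d$ to make this norm at most $1/d$.

In (a), $X_d\to P_*$ strongly, so the lag-$t$ autocovariance of $\bar h$ tends to $\langle h,P_*^th\rangle$. By Theorem 2 it is bounded in absolute value by $\lambda^t\|h\|^2$. We may thus pass to the limit in the sum over $t$.

For (b), let $P_*\leqslant X\leqslant P$. Then $|\langle h,(X-P_M)h\rangle|\leqslant\|Bh\|^2$. Polarisation and rescaling give

$$
|\langle g,(X-P_M)h\rangle|\leqslant\|Bg\|\,\|Bh\| .
$$

Hence $X=P_M+B^*CB$ for a self-adjoint contraction $C$ supported on the closure of the range of $B$. The operators $C_d=(1-1/d)Q_dCQ_d$ converge strongly to $C$. Since $B$ is compact, $X_d\to X$ in norm.

The rates of these couplings thus have upper limit at most $\|X\|$. Taking the infimum over $X$ and using Theorem 2 completes the proof. □

As an illustration, let $Z=(Y,G)$ consist of two independent standard normal variables, jointly normal with a scalar $\theta$. Let the working parameter translate $G$, so that $P_M$ is the Haar algorithm.

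The move $G'=-aG+(1-a^2)^{1/2}\zeta$, with $0\leqslant a\leqslant1$, makes $\theta$ a normal autoregression with coefficient $\lambda_M-a(\lambda-\lambda_M)$. Here $\lambda_*=\max(0,2\lambda_M-\lambda)$, and one chain attains it. If $\lambda=0{\cdot}9$ and the Haar rate is $0{\cdot}5$, the coupled rate is $0{\cdot}1$.

## 4. Coupling both steps

### 4·1. *A square-root improvement*

By Theorem 2, coupling only the working parameter leaves a half-life of order at least $(1-\lambda_M)^{-1}$. To change the order we must couple the imputation as well.

A *full coupling* has state $(\theta_i,Y_i)$, $i=1,\ldots,N$, and treats the chains symmetrically. It first updates the $Y_i$ with the $\theta_i$ fixed, preserving $\prod_ip(Y_i\mid\theta_i)$. It then updates the $\theta_i$ with the $Y_i$ fixed, preserving $\prod_ip(\theta_i\mid Y_i)$. The product posterior is again exactly stationary. Rates, half-lives and variances are defined as in § 3·1.

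Independent draws give marginal augmentation, for which $\|T^t\|=\lambda_M^{t-1/2}$. A dyadic update can be used instead in either step. Write the variable being updated as a function of the fixed variable and an independent uniform $\xi$. Draw each $\xi_i$ given $(\theta_i,Y_i)$, apply Steps 2a–2c, and recompute the variable.

The resulting chain is generally not reversible, and Lemma 1 does not control high levels. The next lemma supplies that control.

**Lemma 2.** *Let $\Pi_1,\Pi_2,\Lambda$ be orthogonal projections, with $\Lambda$ commuting with both $\Pi_i$ and $\|\Pi_1\Pi_2(I-\Lambda)\|\leqslant\delta$. Let $R_{i,m}$ be self-adjoint, equal to the identity on the range of $\Pi_i$, and of norm at most $c\in(0,1)$ on its orthogonal complement. Suppose $\|(R_{i,m}-R_i)\Lambda\|\to0$, where $R_i$ is a self-adjoint contraction commuting with $\Lambda$. Then, for each $t\geqslant1$,*

$$
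\limsup_m\|(R_{1,m}R_{2,m})^t\|\leqslant\max\{\|(R_1R_2)^t\|,(c+\delta)^t\}.
$$

*Proof.* Put $D_i=cI+(1-c)\Pi_i$. Then $V_{i,m}=D_i^{-1}R_{i,m}$ is a contraction commuting with $D_i$, and $R_{1,m}R_{2,m}=V_{1,m}D_1D_2V_{2,m}$.

Apply the inequality $\|\Pi_1+\Pi_2\|\leqslant1+\|\Pi_1\Pi_2\|$ on the range of $I-\Lambda$. It gives

$$
\|D_1D_2(I-\Lambda)\|\leqslant c^2+c(1-c)(1+\delta)+(1-c)^2\delta\leqslant c+\delta .
$$

By self-adjointness, the commutators of $\Lambda$ with $R_{i,m}$, and hence with $V_{i,m}$, tend to zero in norm. Up to a vanishing error, $(R_{1,m}R_{2,m})^t$ is therefore block diagonal. Its block on the range of $\Lambda$ tends to that of $(R_1R_2)^t$, and its other block has norm at most $(c+\delta)^t+o(1)$. □

Let $\lambda_e$ be the essential spectral radius of $P_M$. Thus $\lambda_e=0$ when $P_M$ is compact, and $\lambda_e<\lambda_M$ when $\lambda_M>0$ is an isolated eigenvalue of finite multiplicity.

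**Theorem 4.** *Suppose $0<\lambda_M<1$, and put $s=(1-\lambda_M)^{1/2}$ and $c=(1-s)/(1+s)$.*

(a) *For every $a>\max(c,\lambda_e)$ and all sufficiently large $N$, some full coupling has geometric rate less than $a$.*

(b) *If $P_M$ is compact, it suffices to use the dyadic update with $C=-cQ_d$ in both steps. For suitable $N_d$, as $d\to\infty$, the rates have upper limit at most $c$, the half-lives are eventually at most $\lceil2/s\rceil$, and*

$$
v(h)\to s\,v(h;P_M)\qquad\{h\in L_0^2(\theta)\}.
$$

(c) *Every full coupling, with any number of chains, has half-life at least $1/(4s)$.*

*Proof.* On $L_0^2(\theta,Y)$, let $\Pi_1$ and $\Pi_2$ be conditional expectation given $\theta$ and given $Y$. Then $\Pi_1\Pi_2\Pi_1$ agrees with $P_M$ on $L_0^2(\theta)$. We first study the ideal operators

$$
M_i=(1+c)\Pi_i-cI,\qquad M=M_1M_2,
$$

following Young's calculation.

A unit eigenfunction $h$ of $P_M$ with eigenvalue $x>0$ gives a plane, spanned by $h$ and $\Pi_2h$, that is invariant under both projections. Orthogonal eigenfunctions give orthogonal planes. On this plane,

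$$
\det M=c^2,\qquad \operatorname{tr}M=(1+c)^2x-2c,\qquad
\operatorname{tr}(M^*M)=(1-c^2)^2x+2c^2 .
$$

Since $(1+c)^2\lambda_M=4c$, we have $|\operatorname{tr}M|\leqslant2c$, so both eigenvalues have modulus $c$. The off-diagonal entry of the Schur form has modulus $(1-c^2)x^{1/2}\leqslant2(1-c)c^{1/2}$. Hence, on every such plane,

$$
\|M^t\|\leqslant\rho_t:=c^{t-1/2}\{1+2t(1-c)\}. \tag{4·1}
$$

Next we pass from operators for one chain to actual couplings. Let $\iota_i$ be the isometric inclusion of $L_0^2(\theta,Y)$ into the space of functions of the fixed variable and the uniform variable used in step $i$. Let $Q_{i,d}$ be the dyadic projections for that step. For admissible matrices with $\|C_{i,d}\|\leqslant c$, put

$$
M_{i,d}=\Pi_i+\iota_i^*C_{i,d}\iota_i .
$$

The operator of step $i$ is $\Gamma(\iota_i)^*R_N\Gamma(\iota_i)$. By Lemma 1, it converges to $\Gamma(M_{i,d})$ in norm on any fixed number of levels. It is the identity on the range of $\Gamma(\Pi_i)$ and has norm at most $c$ on the complement.

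Apply Lemma 2 on the positive levels, with projections $\Gamma(\Pi_i)$ and $\Lambda_k$, and with $\delta=\lambda_M^{(k+1)/2}$. Letting $k\to\infty$, we find that the full coupling satisfies

$$
\limsup_N\|T^t\|\leqslant\max\{\|(M_{1,d}M_{2,d})^t\|,c^t\}. \tag{4·2}
$$

To prove (a), choose $a'$ with $\lambda_e<a'<a$. Let $\Lambda$ project on to the finite sum of the planes with $x>a'$, and set $\tilde C_i=-c(I-\Pi_i)\Lambda$. The product $(\Pi_1+\tilde C_1)(\Pi_2+\tilde C_2)$ equals $M$ on these planes and $\Pi_1\Pi_2$ on their complement. Its $t$th power has norm at most $\max\{\rho_t,(a')^{t-1/2}\}$, which is less than $a^t$ for some fixed $t$.

Take $C_{i,d}=Q_{i,d}\iota_i\tilde C_i\iota_i^*Q_{i,d}$. As $\tilde C_i$ has finite rank, $M_{i,d}\to\Pi_i+\tilde C_i$ in norm. By (4·2), $\|T^t\|<a^t$ for a large fixed $d$ and all large $N$. This proves (a), since the spectral radius is at most $\|T^t\|^{1/t}$.

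For (b), compactness implies that $\Pi_1\Pi_2=0$ on the complement of all the planes. There $\|M\|\leqslant c$, so (4·1) holds on the whole space.

With $C_{i,d}=-cQ_{i,d}$, we have $M_{i,d}\to M_i$ strongly, and hence in norm on the range of the finite-rank projection $\Lambda$ above. Apply Lemma 2 with $\delta=(a')^{1/2}$ and let $a'\downarrow0$. This gives

$$
\limsup_d\|(M_{1,d}M_{2,d})^t\|\leqslant\rho_t .
$$

Choose $N_d$ so that the bound in (4·2) holds with error $1/d$ for all $t\leqslant d$. Require also that each step is within $1/d$ of $\Gamma(M_{i,d})$ on level one. The resulting operators $T_d$ satisfy $\limsup_d\|T_d^t\|\leqslant\rho_t$ for every $t$. The assertion about rates follows from $\rho_t^{1/t}\to c$.

Since $1-c\leqslant2s$ and $c\leqslant e^{-2s}$,

$$
\rho_t\leqslant(1+4ts)e^{1-2ts}\leqslant9e^{-3}<\tfrac12\qquad(ts\geqslant2).
$$

This proves the bound on the half-life.

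That bound also supplies a summable bound for the autocovariances, which converge to $\gamma_t=\langle h,M^th\rangle$. For a unit eigenfunction with eigenvalue $x$, including $x=0$, we have $\gamma_0=1$, $\gamma_1=(1+c)x-c$ and

$$
\gamma_{t+2}=\{(1+c)^2x-2c\}\gamma_{t+1}-c^2\gamma_t .
$$

Summing the recursion gives

$$
2\sum_{t\geqslant0}\gamma_t-1=\frac{1-c}{1+c}\,\frac{1+x}{1-x}=s\,v(h;P_M).
$$

The orthogonal decomposition into eigenfunctions extends this identity to every $h$.

For (c), write $T=R_1R_2$, where the contractions $R_1$ and $R_2$ fix functions of the $\theta_i$ and of the $Y_i$, respectively. For a unit $h\in L_0^2(\theta)$,

$$
\|T\bar h-\bar h\|\leqslant\|R_2\bar h-\bar h\|
\leqslant2\|h-\Pi_2h\|=2(1-\langle h,P_Mh\rangle)^{1/2}.
$$

Telescoping and optimising over $h$ yields $\|T^t\|\geqslant1-2ts$, which proves (c). □

Compactness of $P$ implies that of $P_M$, and (1·1) increases with $\lambda_M$. For a compact standard algorithm with $0<\lambda<1$, full coupling therefore improves the bound $\lambda$ of Meng & van Dyk to any number exceeding

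$$
\frac{1-(1-\lambda)^{1/2}}{1+(1-\lambda)^{1/2}},
$$

whatever the proper working prior. One non-normal case is median regression with a full-rank design and a flat prior, whose data augmentation operator is trace class (Khare & Hobert, 2011, Proposition 1).

### 4·2. *The role of compactness*

The square-root half-life can fail without compactness. Let $\theta$ have a discrete distribution with infinite support. Let $Y=\theta$ with probability $\lambda_M$, and let $Y$ be a blank symbol otherwise. Then $P_M=\lambda_MI$.

In any full coupling, $\theta_i$ can change only while $Y_i$ is blank. Take a value of $\theta$ with posterior probability $p$, and let $F_t$ count the chains at that value after $t$ iterations. In stationarity, a given chain starts there and leaves within $t$ iterations with probability at most $t(1-\lambda_M)p$. Therefore

$$
\operatorname{cov}(F_0,F_t)\geqslant Np\{1-t(1-\lambda_M)\}-N^2p^2,\qquad
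\operatorname{var}(F_0)=Np(1-p).
$$

Letting $p\to0$ gives $\|T^t\|\geqslant1-t(1-\lambda_M)$. The half-life is thus at least $\{2(1-\lambda_M)\}^{-1}$ for every $N$.

## 5. Discussion

### 5·1. *Connections with some other methods*

Replacing an independent conditional draw by a negatively correlated one is an established device. Green & Han (1992) studied the resulting variance reduction for normal targets. Liu (1996) gave a modification for discrete variables, and Neal (1998) extended over-relaxation to non-normal conditionals. Random shifts of a conditional quantile modulo one appear in Suwa & Todo (2012). The choice (2·3) makes every nonzero Fourier mode strictly negatively correlated, which is what yields the equivalences in Theorem 1.

Parallel chains have been coupled antithetically by Frigessi, Gåsemyr & Rue (2000) and Craiu & Meng (2005), and through quasi-random points by L'Ecuyer, Lécot & Tuffin (2008). Those methods retain the transition law of each chain and make the chains dependent. Ours change the transition law and keep the chains independent in equilibrium. Our lower bounds do not apply to the former class.

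Square-root limits on acceleration are familiar for lifted Markov chains (Chen, Lovász & Pak, 1999). The operator $M$ in § 4 is also a damped form of the product of two reflections in Szegedy's (2004) quantum walk. Lemma 1 is what allows such operators, which need not preserve positivity, to be approximated by exact Markov chains on symmetric statistics.

### 5·2. *Comparison between the two kinds of coupling*

Working-parameter coupling is the smaller change. In its single-chain form it needs only the distribution and quantile functions of a scalar working parameter. Theorem 2 shows, however, that no elaboration of it can more than halve $v(h;P_M)+\|h\|^2$. Thus the Haar algorithm, though not optimal, is within a factor of two of optimal by this measure, even against nonreversible schemes with memory.

Full coupling can gain an unbounded factor, but it requires a usable representation of both conditional distributions in terms of uniform variables. It also requires the value of $\lambda_M$ to set $c$, and in the noncompact case our construction uses the leading eigenfunctions.

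The partitions and numbers of chains in Theorems 3 and 4 may be very large. In addition, with independent nonstationary starts, the initial $L^2$ distance grows exponentially with $N$. Whether moderate numbers of chains can realise most of the gain in common models remains open.

## References

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev.* D **23**, 2901–4.

Barone, P. & Frigessi, A. (1990). Improving stochastic relaxation for Gaussian random fields. *Prob. Eng. Info. Sci.* **4**, 369–89.

Chen, F., Lovász, L. & Pak, I. (1999). Lifting Markov chains to speed up mixing. In *Proc. 31st ACM Symp. Theory of Computing*, pp. 275–81.

Craiu, R. V. & Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.* **33**, 661–97.

Dynkin, E. B. & Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* **11**, 739–45.

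Frigessi, A., Gåsemyr, J. & Rue, H. (2000). Antithetic coupling of two Gibbs sampler chains. *Ann. Statist.* **28**, 1128–49.

Green, P. J. & Han, X.-L. (1992). Metropolis methods, Gaussian proposals and antithetic variables. In *Stochastic Models, Statistical Methods, and Algorithms in Image Analysis*, pp. 142–64. Berlin: Springer.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

Hobert, J. P. & Román, J. C. (2011). Discussion of paper by Y. Yu and X.-L. Meng. *J. Comp. Graph. Statist.* **20**, 571–80.

Khare, K. & Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39**, 2585–606.

Kipnis, C. & Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19.

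Komlós, J., Major, P. & Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahr. verw. Geb.* **32**, 111–31.

L'Ecuyer, P., Lécot, C. & Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Oper. Res.* **56**, 958–75.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83**, 681–2.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Liu, J. S. & Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

Meng, X.-L. & van Dyk, D. A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika* **86**, 301–20.

Neal, R. M. (1998). Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. In *Learning in Graphical Models*, Ed. M. I. Jordan, pp. 205–28. Dordrecht: Kluwer.

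Roy, V., Khare, K. & Hobert, J. P. (2024). The data augmentation algorithm. arXiv:2406.10464.

Suwa, H. & Todo, S. (2012). General construction of irreversible kernel in Markov chain Monte Carlo. arXiv:1207.0258.

Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. In *Proc. 45th IEEE Symp. Foundations of Computer Science*, pp. 32–41.

Young, D. (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. Am. Math. Soc.* **76**, 92–111.

Yu, Y. & Meng, X.-L. (2011). To center or not to center: That is not the question—An ancillarity–sufficiency interweaving strategy (ASIS) for boosting MCMC efficiency. *J. Comp. Graph. Statist.* **20**, 531–70.
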